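# A Short Proof of Lower Complexity Bounds for Nonconvex-Strongly-Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji (2025) proved that zero-respecting first-order methods need $\Omega(\kappa^{3/2}\epsilon^{-2})$ exact, or $\Omega(\kappa^{5/2}\epsilon^{-4})$ stochastic, oracle calls to reach an $\epsilon$-stationary point of a smooth nonconvex-strongly-convex bilevel problem. We give a short proof that imports no lemma. Its new ingredient is a nonconvex zero-chain that is a cubic polynomial in the sines of the coordinates, and whose gradient is bounded below by completing one square. Composed with a lower-level problem that only rescales the variable, this chain gives $\Omega(\kappa^{2}\epsilon^{-2})$ for every $\kappa\ge1$. Two copies of the lower-level variable give $\Omega(\kappa^{6}\epsilon^{-4})$ in the stochastic setting. All lower-level functions are quadratic.

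## 1 Introduction

We consider the bilevel problem

$$
\min_{x\in\mathcal X}\ H(x):=f(x;y^*(x)),\qquad y^*(x)=\operatorname*{arg\,min}_{y\in\mathcal Y}\,g(x;y),
$$

over closed convex sets $\mathcal X$ and $\mathcal Y$. Here $f$ is $L_f$-smooth, while $g$ is $L_g$-smooth and $\mu$-strongly convex in $y$. Write $\kappa=L_g/\mu$, and let $\Delta$ bound the initial gap of $H$.

The main theorem of Ji (2025, Theorem 4.1) and its stochastic companion (Theorem 5.1 there) bound the number of oracle calls from below by

$$
\Omega\!\left(\frac{\Delta L_f\kappa^{3/2}}{\epsilon^2}\right)
\qquad\text{and}\qquad
\Omega\!\left(\frac{\Delta L_f^3\kappa^{5/2}\sigma^2}{L_g^2\,\epsilon^4}\right),
\tag{1}
$$

respectively. The proofs have two layers. The outer layer is the nonconvex chain of Carmon et al. (2020), built from a flat exponential function and a Gaussian integral. The inner layer inserts a discrete Laplacian into each link and estimates its resolvent by an eigenvector expansion. This paper replaces the outer layer by an elementary formula and removes the inner one.

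- **Deterministic setting.** Theorem 4.1 gives the bound $\lfloor\Delta L_f\kappa^2/(640\epsilon^2)\rfloor$. Its entire proof, including the nonconvex chain, is in Section 4.
- **Stochastic setting.** Theorem 5.1 gives the second bound in (1) with $\kappa^6$ in place of $\kappa^{5/2}$, for $\kappa\ge2$. Smaller $\kappa$, where Ji's instance is undefined, is discussed after the theorem. Markov's inequality is the only probabilistic tool.
- **Implications.** Neither bound in (1) needs a hard lower-level problem. Appendix B puts an inner chain back and recovers the $\kappa^{5/2}\epsilon^{-2}$ bound of Chen, Ji and Zhang (2026), without estimating a matrix inverse.

## 2 Related Works

**Upper bound analysis.** Fully first-order methods were analyzed by Kwon et al. (2023) and by Chen, Ma and Zhang (2025). With acceleration, the deterministic cost is $\widetilde O(\kappa^{7/2}\epsilon^{-2})$ in general and $\widetilde O(\kappa^{5/2}\epsilon^{-2})$ for quadratic $g$ (Chen, Ji and Zhang, 2026).

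**Lower bound analysis.** Zero-chains come from convex optimization (see Nesterov, 2018). They were developed for nonconvex problems by Carmon et al. (2020, 2021) and Arjevani et al. (2023), and for min-max problems by Li et al. (2021).

Concurrently with Ji, Chen and Zhang (2025) obtained the bilevel rates $\kappa^2\epsilon^{-2}$ and $\kappa^4\epsilon^{-4}$. The merged paper (Chen, Ji and Zhang, 2026) reaches $\kappa^{5/2}\epsilon^{-2}$ and $\kappa^{9/2}\epsilon^{-4}$ with quadratic $g$. Stronger bounds for nonquadratic $g$, including the stochastic rate $\epsilon^{-6}$, are proved by Gu et al. (2026), Pan and Yang (2026), and Zhang et al. (2026).

**Closest work.** The shortest earlier route to the deterministic bound that we know takes $y^*(x)=\kappa x$ and then quotes the properties of the chain of Carmon et al. This rescaling appears explicitly in Gu et al. (2026), and we claim neither it nor the exponent $2$. On that route the work lies in the quoted chain lemmas, and they are what Lemma 1 replaces. We have not found its chain in the literature.

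Three other devices are borrowed:

- Finding a large partial derivative where the coordinates pass from large to small is due to Carmon et al. (2020).
- Hiding the next coordinate behind a Bernoulli variable is due to Arjevani et al. (2023).
- Separate entry and exit variables for each link, and a box to control the variance, follow Li et al. (2021) and Ji (2025).

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The support of a vector is the set of indices of its nonzero entries. Superscripts count iterations. We use the fact that the norm of a symmetric matrix is at most its largest absolute row sum.

### 3.1 Function Class

The setting is that of Ji (2025).

**Definition 1.** A pair $\{f,g\}$ belongs to $\mathcal F(L_f,L_g,\mu,\Delta)$ if:

1. $\nabla f$ and $\nabla g$ are $L_f$- and $L_g$-Lipschitz in $(x,y)$;
2. $\|\nabla_yf\|\le C$ on $\mathcal X\times\mathcal Y$;
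3. $g(x;\cdot)$ is $\mu$-strongly convex for each $x$;
4. $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $\rho$-Lipschitz;
5. $H(0)-\inf_{\mathcal X}H\le\Delta$.

The numbers $C$ and $\rho$ are regarded as constants. Ji's verification gives $\rho=0$ and $C=O(\sqrt{L_f\Delta})$, which is where the hypothesis $\Delta/L_f=O(1)$ enters. Every instance below has $\rho=0$ and $C=\sqrt{L_f\Delta}$. Each also has $y^*(0)=0$, so no hardness comes from a distant lower-level solution.

### 3.2 Algorithm Class

**Definition 2.** A call to the deterministic oracle returns the values and gradients of $f$ and $g$ at a feasible point. A stochastic oracle replaces each gradient by a freshly sampled unbiased estimate of variance at most $\sigma^2$.

**Definition 3.** A *zero-respecting algorithm* starts at $(x^0,y^0)=0$ and calls the oracle at each iterate. The next iterate is the projection onto $\mathcal X\times\mathcal Y$ of a vector supported on coordinates where some earlier iterate or returned gradient is nonzero.

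With $L_h$ a Lipschitz constant of $\nabla H$ on $\mathcal X$, stationarity is measured by

$$
\mathcal G(x):=L_h\,\big\|\mathcal P_{\mathcal X}\big(x-\nabla H(x)/L_h\big)-x\big\|.
$$

Without constraints, $\mathcal G(x)=\|\nabla H(x)\|$.

## 4 Lower Bounds in the Deterministic Setting

### 4.1 Tools for the Construction

**A trigonometric zero-chain.** For $T\ge1$ and $z\in\mathbb R^T$, define

$$
\phi(a,b):=(\sin^2a+\sin^2b)\sin b,\qquad
F(z):=\sum_{i=1}^T\phi(z_{i-1},z_i),\qquad z_0:=\frac\pi2 .
$$

**Lemma 1.** The function $F$ has the following properties.

1. $F(0)=0$, $|F|\le2T$, $\|\nabla F\|_\infty\le5$ and $\|\nabla^2F\|\le10$.
2. If $z_i=0$ for all $i>k$, where $k\ge0$, then $\partial_jF(z)=0$ for all $j>k+1$.
3. If $z_T=0$, then $\|\nabla F(z)\|>1/4$.

*Proof.* Clearly $|\phi|\le2$ and $F(0)=0$. The derivatives

$$
\phi_a=\sin2a\,\sin b,\qquad \phi_b=(\sin^2a+3\sin^2b)\cos b,
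$$

$$
\phi_{aa}=2\cos2a\,\sin b,\qquad\phi_{ab}=\sin2a\,\cos b,\qquad\phi_{bb}=(6-\sin^2a-9\sin^2b)\sin b
$$

are bounded in absolute value by $1,4,2,1,6$. Thus $|\partial_jF|\le1+4$, and each absolute row sum of $\nabla^2F$ is at most $2+1+1+6$. This proves item 1.

Put $s_i=\sin z_i$ for $0\le i\le T$, and $s_{T+1}=0$. Then

$$
\partial_jF(z)=\cos z_j\,\big(s_{j-1}^2+3s_j^2+2s_js_{j+1}\big).
\tag{2}
$$

This vanishes when $z_{j-1}=z_j=0$, which proves item 2.

For item 3, let $j-1$ be the last index with $s_{j-1}^2\ge3/4$. Since $s_0=1$ and $s_T=s_{T+1}=0$, it exists and $1\le j\le T$. Both $s_j^2$ and $s_{j+1}^2$ are below $3/4$. Hence $|\cos z_j|>1/2$, and the bracket in (2) equals

$$
s_{j-1}^2+3\Big(s_j+\frac{s_{j+1}}3\Big)^2-\frac{s_{j+1}^2}{3}\;>\;\frac34-\frac14=\frac12 .
$$

So $|\partial_jF(z)|>1/4$. ∎

**Scaling.** Given a gain $\gamma>0$ and a tolerance $\eta>0$, set

$$
\lambda:=\frac{80\eta}{L_f\gamma},\qquad
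T:=\Big\lfloor\frac{10\Delta}{L_f\lambda^2}\Big\rfloor=\Big\lfloor\frac{\Delta L_f\gamma^2}{640\,\eta^2}\Big\rfloor,
\qquad\text{so that}\qquad
\frac{L_f\lambda\sqrt T}{4}\le\sqrt{L_f\Delta}.
\tag{3}
$$

Each of our instances has the hyper-objective

$$
H(x)=\frac{L_f\lambda^2}{20}\,F\Big(\frac{\gamma x}{\lambda}\Big).
\tag{4}
$$

For $T\ge1$, items 1 and 3 of Lemma 1 give

$$
H(0)-\inf H\le\frac{L_f\lambda^2T}{10}\le\Delta,
\qquad
x_T=0\ \Longrightarrow\ \|\nabla H(x)\|>\frac{L_f\lambda\gamma}{80}=\eta .
\tag{5}
$$

### 4.2 Main Result: The Deterministic Bound

**Theorem 4.1.** Let $L_f,L_g,\mu,\Delta,\epsilon>0$ with $\kappa=L_g/\mu\ge1$. There is an unconstrained pair $\{f,g\}\in\mathcal F(L_f,L_g,\mu,\Delta)$, with $g$ quadratic, on which every zero-respecting algorithm needs at least

$$
\Big\lfloor\frac{\Delta L_f\kappa^2}{640\,\epsilon^2}\Big\rfloor
$$

oracle calls to reach a point with $\|\nabla H(x)\|<\epsilon$.

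Whenever this integer is positive, it is at least $\Delta L_f\kappa^{3/2}/(1280\epsilon^2)$. This is Ji's Theorem 4.1 with constant $1/1280$. Otherwise the bound in that theorem is less than one call. Ji's proof rounds the chain length down in the same way.

### 4.3 Proof of the Deterministic Bound

Take $\gamma=\kappa$ and $\eta=\epsilon$ in (3). We may assume $T\ge1$. For $x,y\in\mathbb R^T$, let

$$
f(x;y)=\frac{L_f\lambda^2}{20}\,F\Big(\frac{x+y}{\lambda}\Big),\qquad
g(x;y)=\frac\mu2\|y\|^2-(L_g-\mu)\langle x,y\rangle .
\tag{6}
$$

**Validation of the instance.** The function $g$ is quadratic and $\mu$-strongly convex in $y$, and $\|\nabla^2g\|\le\mu+(L_g-\mu)=L_g$. The map $(x,y)\mapsto x+y$ has norm $\sqrt2$, so Lemma 1 gives $\|\nabla^2f\|\le\frac{L_f}{20}\cdot2\cdot10=L_f$. Lemma 1 and (3) also give $\|\nabla_yf\|\le L_f\lambda\sqrt T/4\le\sqrt{L_f\Delta}$.

**Zero-chain property.** Suppose $x$ and $y$ vanish beyond index $k$. Then $\nabla_xg$ and $\nabla_yg$ vanish beyond index $k$. By Lemma 1, $\nabla_xf$ and $\nabla_yf$ vanish beyond index $k+1$. By induction, $x^t$ and $y^t$ vanish beyond index $t$.

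**The hyper-objective.** The lower-level solution is $y^*(x)=(\kappa-1)x$. Thus $x+y^*(x)=\kappa x$, and $H$ is the function (4).

**Proof of Theorem 4.1.** The first part of (5) completes the check that $\{f,g\}\in\mathcal F(L_f,L_g,\mu,\Delta)$. For $t<T$ we have $x^t_T=0$, so the second part gives $\|\nabla H(x^t)\|>\epsilon$. ∎

*Remark.* One can also make the matrix $\nabla_{yy}^2g$ itself have condition number $\kappa$. Add one lower-level coordinate $y'$, and add $\frac{L_g}{2}(y')^2$ to $g$. This coordinate is decoupled and stays zero, so the proof is unchanged.

## 5 Lower Bounds in the Stochastic Setting

### 5.1 An Auxiliary Definition and Lemma

**Definition 4.** Assign a nonnegative integer *level* to each coordinate of $(x,y)$. The *progress* of a vector is the largest level in its support, and is $0$ for the zero vector. The pair $\{f,g\}$ is a *$G$-chain* if, at every feasible point of progress $k$, each of $\nabla f$ and $\nabla g$ has progress at most $k+1$, and its part at level $k+1$ has norm at most $G$.

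The next lemma is a form of the argument of Arjevani et al. (2023).

**Lemma 2.** Let $\{f,g\}$ be a $G$-chain, $G>0$, in which $x_T$ has level at least $N\ge1$. Suppose projection onto $\mathcal X\times\mathcal Y$ never enlarges supports. Then there is a stochastic oracle under which every zero-respecting algorithm satisfies

$$
\mathbb P(x_T^t=0)\ge\tfrac12\qquad\text{for all }t\le\frac{N\sigma^2}{2G^2}.
$$

*Proof.* Let $p=G^2/(G^2+\sigma^2)$. At a query of progress $k$, draw $\xi\sim\mathrm{Bernoulli}(p)$ and multiply the gradient entries of level $k+1$ by $\xi/p$. The estimates are unbiased, with variance at most $G^2(1-p)/p=\sigma^2$, and their progress is at most $k+\xi$.

By induction, iterate $t$ has progress at most $\xi_0+\dots+\xi_{t-1}$. Markov's inequality gives $\mathbb P(x^t_T\ne0)\le tp/N\le1/2$. ∎

### 5.2 Main Result: The Stochastic Bound

**Theorem 5.1.** There is a numerical constant $c>0$ with the following property. Let $L_f,L_g,\mu,\Delta,\epsilon,\sigma>0$ and $\kappa=L_g/\mu$. In each case below, there are a pair in $\mathcal F(L_f,L_g,\mu,\Delta)$ with quadratic $g$ and a stochastic oracle such that every zero-respecting algorithm has $\mathbb E\,\mathcal G(x^t)\ge\epsilon$ for the stated $t$.

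**(a)** If $\kappa>1$ and $\epsilon\le(\kappa-1)\sqrt{\Delta L_f}/150$, this holds for all

$$
t\le c\,\frac{\Delta L_f^3\,\kappa^2(\kappa-1)^4\,\sigma^2}{L_g^2\,\epsilon^4}.
$$

**(b)** If $\kappa\ge1$ and $\epsilon\le\kappa\sqrt{\Delta L_f}/150$, this holds, on an unconstrained instance, for all

$$
t\le c\,\frac{\Delta L_f\kappa^4\sigma^2}{\epsilon^4}.
$$

The proof is in Appendix A. We compare the statement with Ji's Theorem 5.1.

1. For $\kappa\ge2$, part (a) gives $\Omega(\Delta L_f^3\kappa^6\sigma^2/(L_g^2\epsilon^4))$. This implies the second bound in (1) for every ratio $L_f/L_g$. The restriction on $\epsilon$ only ensures that the chain has two links. Ji's proof implicitly needs the stronger restriction $\epsilon=O(\sqrt{\kappa\Delta L_f})$ for its chain to be nonempty.
2. Ji's statement allows every $\kappa\ge1$, but its instance has block size $\lfloor\sqrt{(\kappa-1)/4}\rfloor$ and exists only for $\kappa\ge5$. For $1\le\kappa<2$, we obtain (1) from (a) when $\kappa$ is bounded away from $1$, and from (b) when $L_f=O(L_g)$. Neither proof gives a uniform constant when $\kappa$ is at or tends to $1$ while $L_f/L_g\to\infty$, and we do not claim one.

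## 6 Conclusion

The bounds in (1) follow from one trigonometric chain and a lower-level problem that multiplies by a scalar. The algorithm class is Ji's. We do not treat arbitrary randomized algorithms: the standard extension to them uses the flatness of the chain of Carmon et al. near zero, which our chain lacks.

## Appendix A. Proof of the Stochastic Bound

We first build the instance for part (a). Take $\gamma=(\kappa-1)/2$ and $\eta=2\epsilon$ in (3). Let $R=\pi\lambda/(2\gamma)$, $\mathcal X=[-R,R]^T$, and $y=(u,v)\in\mathcal Y=\mathbb R^T\times\mathbb R^T$. With the constant $v_0:=\pi\lambda/2$, define

$$
f(x;y)=\frac{L_f\lambda^2}{20}\sum_{i=1}^T\phi\Big(\frac{v_{i-1}}\lambda,\frac{u_i}\lambda\Big),
\tag{7}
$$

$$
g(x;y)=\frac\mu2\big(\|u\|^2+\|v\|^2\big)-\mu\gamma\,\langle x,u+v\rangle .
\tag{8}
$$

**Validation of the instance.** The function $g$ is quadratic and $\mu$-strongly convex in $y$, and $\|\nabla^2g\|\le\mu+2\mu\gamma=L_g$. The summands of $f$ involve disjoint variables. The derivative bounds for $\phi$ therefore give

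$$
\|\nabla^2f\|\le\frac{7L_f}{20},\qquad \|\nabla_yf\|\le\frac{L_f\lambda\sqrt T}{4}\le\sqrt{L_f\Delta}.
$$

The lower-level solution is $u^*=v^*=\gamma x$. Hence $H$ is the function (4), and (5) applies.

**The stationarity measure.** The cosine in (2) makes $\partial_jH$ vanish when $x_j=\pm R$. Moving $x_j$ to the nearer endpoint shows that $|\partial_jH(x)|\le L_h(R-|x_j|)$. Thus $x-\nabla H(x)/L_h\in\mathcal X$, and $\mathcal G(x)=\|\nabla H(x)\|$ on all of $\mathcal X$.

**Zero-chain property.** Give $u_i$ and $x_i$ level $i-1$, and give $v_i$ level $i$. At a point of progress $k$, the coordinates above level $k$ are $v_{k+1}$ and the triples $(x_i,u_i,v_i)$ with $i\ge k+2$. They are all zero.

Since $\phi_a(0,\cdot)=0$ and $\phi_b(0,0)=0$, the partial derivatives of $f$ in these coordinates vanish. So do those of $g$, except possibly

$$
\frac{\partial g}{\partial v_{k+1}}=-\mu\gamma x_{k+1},
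$$

whose absolute value is at most $\mu\gamma R\le2\mu\lambda$. The pair is therefore a $G$-chain with $G=2\mu\lambda$.

**Proof of Theorem 5.1.** For (a), use the instance above. For (b), use (6) with $\gamma=\kappa$ and $\eta=2\epsilon$, and give $x_i$ and $y_i$ level $i$. By Section 4.3, $\nabla g$ then has no nonzero entry above the current progress. The gradient $\nabla f$ has at most two, both at the next level and each of size at most $L_f\lambda/4$. This pair is a $G$-chain with $G=L_f\lambda/2$.

In both cases, the assumption on $\epsilon$ gives

$$
A:=\frac{\Delta L_f\gamma^2}{2560\,\epsilon^2}\ge2,\qquad\text{so}\qquad T-1=\lfloor A\rfloor-1\ge \frac A3 .
$$

Also, $x_T$ has level at least $T-1$, and projection never enlarges supports. By (5), $x_T=0$ implies $\mathcal G(x)>2\epsilon$. Lemma 2 with $N=T-1$ now gives

$$
\mathbb E\,\mathcal G(x^t)\ge\epsilon\qquad\text{for all }t\le\frac{A\sigma^2}{6G^2}.
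$$

In case (a), $\gamma=(\kappa-1)/2$ and $G=320L_g\epsilon/(L_f\kappa\gamma)$. In case (b), $\gamma=\kappa$ and $G=80\epsilon/\kappa$. Substituting gives the two stated bounds. ∎

## Appendix B. The Exponent 5/2 for Quadratic Lower-Level Functions

This appendix is not needed for (1). The rate is due to Chen, Ji and Zhang (2026), as is the idea of amplifying the endpoints of an inner chain. We arrange that chain so that its minimizer can be read off.

**Proposition B.1.** Let $\kappa\ge36$ and $n=\lfloor\sqrt\kappa/6\rfloor$. Then Theorem 4.1 also holds with the bound

$$
(n+1)\Big\lfloor\frac{\Delta L_fn^4}{640\,\epsilon^2}\Big\rfloor,
$$

which is $\Omega(\Delta L_f\kappa^{5/2}\epsilon^{-2})$ whenever it is positive.

*Proof.* Take $\gamma=n^2$ and $\eta=\epsilon$ in (3), and assume $T\ge1$. Let $x\in\mathbb R^T$, and let $y$ consist of the $T$ unconstrained blocks

$$
y^{(i)}=(u_i,w_{i,1},\dots,w_{i,n-1},v_i).
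$$

Write $w_{i,0}:=u_i/\sqrt n$ and $w_{i,n}:=v_i/\sqrt n$. Keep $f$ from (7), whose derivative bounds were checked in Appendix A, and set

$$
g(x;y)=\frac{L_g}{12}\sum_{i=1}^T\Big[D_i+\frac{v_i^2}{n^2}-2x_iv_i\Big],\qquad
D_i:=\sum_{k=1}^n(w_{i,k}-w_{i,k-1})^2 .
$$

*Validation.* Since $0\le D_i\le4\|y^{(i)}\|^2$, we have $\|\nabla^2g\|\le\frac{L_g}{12}(8+2+2)=L_g$. By Cauchy–Schwarz, $|w_{i,k}|\le|v_i|/\sqrt n+\sqrt{nD_i}$, so $w_{i,k}^2\le2n(D_i+v_i^2/n^2)$ for $0\le k\le n$. Therefore

$$
\|y^{(i)}\|^2=nw_{i,0}^2+\sum_{k=1}^{n-1}w_{i,k}^2+nw_{i,n}^2\le6n^2\Big(D_i+\frac{v_i^2}{n^2}\Big).
$$

Hence $g$ is strongly convex in $y$ with modulus at least $L_g/(36n^2)\ge\mu$.

*The hyper-objective.* Each bracket in $g$ is minimized by $v_i=n^2x_i$ and $D_i=0$, and the latter forces $u_i=v_i$. So $H$ is the function (4), and (5) applies.

*Zero-chain property.* Give the coordinates of $y$ the levels $1,\dots,T(n+1)$ in the order written, and give $x_i$ the level of $v_i$. The first summand of $f$ involves only level $1$. Every other summand of $f$, and every square or product in $g$, involves one level or two consecutive levels, and has zero gradient when its variables vanish.

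Each call therefore raises the progress by at most one. For $t<T(n+1)$ we have $x_T^t=0$, and (5) gives $\|\nabla H(x^t)\|>\epsilon$. ∎
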